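# How far a learned initial guess reaches beyond its training iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned initial guess for an iterative solver is trained through $j$ iterations and then used with some other number $k$. We ask for which $k$ it remains nearly as good as a guess trained through $k$ iterations. For normal iteration matrices and networks with a narrow linear output layer, we show that the loss is within a factor $\kappa^{k/j-1}$ of optimal for $j\le k\le 2j$, where $\kappa$ is the condition number of the second moment matrix of the solutions. Both the factor and the threshold $2j$ are sharp. For any invertible iteration matrix with a spectral gap and almost every second moment matrix, we determine the loss up to polynomial factors. This gives a formula for the largest admissible ratio $k/j$, which we call the reach and which always lies in $[1,2]$. On the 1D Poisson equation, red-black SOR has reach 2 and naturally ordered SOR has reach 1, although they have the same eigenvalues. We also prove a doubling theorem for nonlinear solvers.

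## 1 INTRODUCTION

When many related equations have to be solved, a neural network can supply the starting point of an iterative method. For example, Arisaka & Li (2021) train such a network, called a meta-solver, by differentiating through the Jacobi and successive over-relaxation (SOR) methods. Sambharya et al. (2024) do the same for fixed-point optimization algorithms. The cost of a training step grows with the number of unrolled iterations, so one would like to unroll fewer iterations than will be run later.

Several works study this mismatch. For the Jacobi method on the 1D Poisson equation with white right-hand sides, Arisaka & Li (2021) prove that unrolling more iterations, up to the test number, can only improve a low-rank linear meta-solver. Arisaka & Li (2023) show that longer unrolling can hurt when performance is measured by the number of iterations needed to reach a tolerance. Ramzi et al. (2023) bound the benefit of changing the iteration count of a trained implicit model. These results do not say how many iterations must be unrolled to obtain a nearly optimal guess for a given test budget.

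In this paper, we answer this question for the low-rank model of Arisaka & Li (2021), with general solvers and task distributions. For a normal iteration matrix, half of the test iterations suffice. Generically, no smaller fraction suffices for any invertible iteration matrix with a spectral gap, and we compute the exact fraction for each such matrix. We then apply the results to Poisson equations and extend the doubling to nonlinear solvers.

## 2 THE REACH OF A SOLVER

In this section, we formulate the problem, state the two main theorems, and compare them with earlier work.

### 2.1 GENERAL FORMULATION

A task $\tau$ is to solve $Au=f_\tau$, and $u_\tau\in\mathbb R^N$ is its solution. The iterative function $\phi_\tau$ satisfies $\phi_\tau(v)-u_\tau=M(v-u_\tau)$. The real matrices $A$ and $M$ are invertible and shared by all tasks. We assume that $C=\mathbb E[u_\tau u_\tau^T]$ is finite and positive definite. Unmarked norms are Euclidean or spectral.

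Fix $1\le r<N$. A meta-solver $\Psi$ has *width* $r$ if all its outputs lie in one $r$-dimensional subspace. This covers every neural network that ends in a bias-free linear layer with $r$ inputs. Its loss after $k$ iterations is

$$L_k(\Psi)=\mathbb E\|\phi_\tau^k(\Psi(\tau))-u_\tau\|^2=\mathbb E\|M^k(u_\tau-\Psi(\tau))\|^2 .$$

Let $\Psi_j$ minimize $L_j$ among measurable meta-solvers of width $r$, and let $L_j^*$ be the minimum. Every minimizer has the form $Wf_\tau$ with $\operatorname{rank}W=r$ (Appendix A), so these are the minimizers studied by Arisaka & Li (2021). The price of training with $j$ iterations and testing with $k$ is

$$R(j,k)=L_k(\Psi_j)/L_k^*\ \ge 1 .$$

If $\Psi_j$ is not unique, we take the largest ratio.

**Definition 1** (Reach). *The reach is the supremum of all $p\ge1$ such that $\log R(j,\lfloor pj\rfloor)=o(j)$ as $j\to\infty$.*

**Example 1** (White right-hand sides). In Arisaka & Li (2021), $A=\operatorname{tridiag}(-1,2,-1)$, $M=I-A/2$, and $C=A^{-2}$. Let $N$ and $r$ be even. Since $C$ commutes with $M$, for all large $j$ the minimizer reproduces the $r$ slowest modes exactly. Thus, the reach is infinite. Theorem 2 shows that this is exceptional.

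### 2.2 MAIN RESULTS

The first result needs no spectral gap and is independent of the dimension and the width. Its proof is in Appendix B.

**Theorem 1** (Guarantee of doubling). *Let $M$ be normal with $\|M\|\le1$, let $\kappa$ be the condition number of $C$, and let $1\le j\le k\le2j$. Then*

$$R(j,k)\le\kappa^{k/j-1}.\tag{1}$$

*More generally, every $\Psi$ of width $r$ with $L_j(\Psi)\le L_j^*+\varepsilon$ satisfies*

$$L_k(\Psi)\le\kappa^{k/j-1}\Big(\sqrt{L_k^*}+\sqrt{3\varepsilon}\Big)^2.\tag{2}$$

*For all such $j,k,\kappa$, equality in (1) is attained. If $k>2j$ and $\kappa>1$ are fixed, then $R(j,k)$ can be arbitrarily large, even for $N=2$.*

The factor two comes from back-propagation. If $e$ is the initial error, the gradient of $\frac12\|M^je\|^2$ is $(M^j)^TM^je$. For normal $M$, its norm is the error after $2j$ iterations, and the optimality conditions of training control it.

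Next, we consider an arbitrary invertible $M$, which may be non-normal or defective. Order its eigenvalues by decreasing modulus, with multiplicity, and assume the gap

$$|\lambda_r|>|\lambda_{r+1}|=:\rho .\tag{3}$$

An eigenvalue $\lambda$ is *slow* if $|\lambda|>\rho$ and *fast* otherwise. Let $d(\lambda)=\big|\log(|\lambda|/\rho)\big|$, and let $P_\lambda$ be the spectral projector onto its generalized eigenspace. Let $Q$ be the orthogonal projector onto the invariant subspace of the slow eigenvalues. A pair $(\lambda,\mu)$ with $\lambda$ slow is *coupled* if

- $\mu$ is fast and $P_\lambda QP_\mu\ne0$, or
- $\mu$ is slow and $P_\lambda QP_\mu^*\neq0$.

Every slow eigenvalue is coupled with itself, because $P_\lambda QP_\lambda^*=(P_\lambda Q)(P_\lambda Q)^*$ and $P_\lambda QP_\lambda=P_\lambda$. The next theorem is proved in Appendix C.

**Theorem 2** (Reach of a linear solver). *Assume (3). For Lebesgue-almost every $C$, there is $j_0$ such that, uniformly in $k\ge j\ge j_0$,*

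$$\log R(j,k)=2\max\Big\{0,\ \max_{(\lambda,\mu)\text{ coupled}}\big[(k-j)d(\lambda)-j\,d(\mu)\big]\Big\}+O(\log k).\tag{4}$$

*Consequently,*

$$\text{reach}=1+\min_{(\lambda,\mu)\text{ coupled}}\frac{d(\mu)}{d(\lambda)}\ \in[1,2].\tag{5}$$

*The upper bound in (4) holds for every $C$.*

*Furthermore, suppose that $u_\tau$ has a density, and replace $\Psi_j$ by the linear minimizer of the empirical loss on a fixed set of $n\ge N$ independent tasks. Then (4) and (5) hold almost surely for the population test loss, whatever $C$ is.*

For normal $M$, only the pairs $(\lambda,\lambda)$ are coupled. Hence $R(j,k)$ equals $\max\{1,(|\lambda_1|/\rho)^{2(k-2j)}\}$ up to polynomial factors. In particular, with Gaussian right-hand sides, the infinite reach of Example 1 drops to 2 on any finite training set of size $n\ge N$.

Every value in $(1,2]$ occurs. To see this, take $N=3$, $r=1$, and distinct positive eigenvalues whose first eigenvector is orthogonal to the second but not to the third. The reach is then $\min\{2,1+d(\lambda_3)/d(\lambda_1)\}$. The value 1 appears in Section 3.1.

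### 2.3 ORGANIZING RELATED WORKS

First, Sambharya et al. (2024) give generalization bounds for any number of test iterations, using contraction and related properties of the solver. In our setting, contraction gives $L_k\le\|M\|^{2(k-j)}L_j$. For normal $M$, this bounds $R(j,k)$ by a quantity of order $(|\lambda_1|/\rho)^{2(k-j)}$. Theorem 1 replaces this exponential by at most $\kappa$ for $k\le2j$.

Second, Persson et al. (2023) transfer near-optimal low-rank approximations through operator monotone functions, including the powers $p\le1$. There, the approximation itself is transformed by the function. Here, the guess stays fixed and the weight in the norm is raised to a power $p>1$. Our use of orthogonality to gain a second factor follows the duality idea of Aubin (1967) and Nitsche (1968).

Lastly, the growth of the singular values of $M^j$ (Yamamoto (1967)) and exponential upper bounds for the convergence of its singular subspaces (Ruelle (1979)) are classical. Zhao (2026) gives entrywise rates for subspace iteration. The preprint arXiv:2612.46403 distinguishes norm-optimal subspaces from eigenspaces for non-normal smoothers in hybrid solvers. Theorem 2 needs matching lower bounds for each mode of a subspace that depends on the data. To our knowledge, the threshold $2j$ and formula (5) are new.

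## 3 THE REACH OF ITERATIVE METHODS

### 3.1 MODEL PROBLEM: POISSON EQUATIONS

#### 3.1.1 THE DAMPED JACOBI METHOD

For a discretized differential equation, the condition number of $C$ typically grows as the mesh is refined. The following bound, proved in Appendix D, depends only on the right-hand sides.

**Theorem 3** (Mesh-independent doubling). *Let $A$ be symmetric positive definite and $M=I-\alpha A$ with $0<\alpha<1/\|A\|$. Let $\kappa_f$ be the condition number of $\mathbb E[f_\tau f_\tau^T]$. Then $R(j,k)\le\kappa_f^2$ for all $0\le k\le2j$.*

This covers the Jacobi method with damping factor $1/2$ for the standard finite difference Dirichlet Laplacian in any dimension.

#### 3.1.2 THE SOR METHOD

The SOR iteration matrix is generally not normal, so we use formula (5). Here, reach means its value for almost every $C$. The proof is in Appendix E.

**Theorem 4** (The ordering decides the reach). *Let $r<N/2$, and let the relaxation factor be $\omega\in(1,2)$.*

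*(a) Suppose that $A$ is symmetric positive definite and has a red-black ordering in which it is a multiple of $\begin{pmatrix}I&-A_{12}\\-A_{12}^T&I\end{pmatrix}$. If (3) holds, red-black SOR has reach 2.*

*(b) Let $A=\operatorname{tridiag}(-1,2,-1)$ with $N$ even, and let $\omega\le2/\big(1+\sin\frac{(r+1)\pi}{N+1}\big)$. Then the red-black and natural orderings have the same eigenvalues and satisfy (3). The first has reach 2, and the second has reach 1.*

Thus, two solvers with the same convergence rate differ asymptotically by a factor of two in the unrolling they require. Part (a) holds because the eigenvalues of red-black SOR come in pairs with product $(\omega-1)^2$. The partner of a slow mode therefore decays fast enough to preserve the doubling.

### 3.2 APPLICATION: NONLINEAR SOLVERS

We now let the solver be nonlinear and task-dependent, and replace the linear output layer by a decoder. Fix a task. Let $\phi:\mathbb R^N\to\mathbb R^N$ be a $C^2$ map with fixed point $u$. Assume that $M=D\phi(u)$ is normal and invertible, satisfies (3), and has $\|M\|<1$. For example, the Jacobian is symmetric when $\phi$ is a gradient descent step.

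Let $\psi:\mathbb R^r\to\mathbb R^N$ be a $C^1$ decoder that maps a compact set $\mathcal Z$ of codes into the basin of attraction of $u$. Write $e_n(z)=\phi^n(\psi(z))-u$. A code $z\in\mathcal Z$ is *deflating* if $e_n(z)=O(\rho^n)$. A deflating code is *nondegenerate* if it is interior to $\mathcal Z$ and no $v\neq0$ satisfies $De_n(z)v=O(\rho^n)$. This is a transversality condition on the decoder. The next theorem is proved in Appendix F.

**Theorem 5** (Nonlinear doubling). *Suppose that deflating codes exist and are all nondegenerate. Then there are $K$ and $j_0$ such that, for $j\ge j_0$, every minimizer $z_j$ of $\|e_j\|$ on $\mathcal Z$ satisfies*

$$\|e_k(z_j)\|\le K\rho^k\qquad\text{for all }0\le k\le2j.$$

In other words, a code fitted to $j$ iterations converges at the rate of a deflating code for $2j$ iterations.

## 4 CONCLUSION

In this paper, we determined how far beyond its training iterations a meta-solver of limited width remains nearly optimal. For almost every second moment matrix, the reach is given by (5). It equals 2 for normal iterations and red-black SOR, and it can be as small as 1.

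The constants in Theorem 2 depend on $M$ and $C$, and those in Theorem 5 depend on the task. The results concern exact or nearly exact minimizers with $r<N$ degrees of freedom per task. Full-width architectures such as U-Nets, and Krylov solvers, remain open.

## 5 REPRODUCIBILITY STATEMENT

All theorems are proved in Appendices A–F. No claim relies on a numerical experiment.

## A DETAILS OF THE MINIMIZERS

This section is standard reduced-rank regression (Izenman (1975)). Let $B=C^{1/2}$ and $T=(M^j)^TM^j$, and let $g_1\ge\dots\ge g_N$ be the eigenvalues of $G=BTB$.

Suppose that $\Psi$ takes values in an $r$-dimensional subspace $\mathcal U$. Let $\Pi$ be the projector onto $\mathcal U$ that is orthogonal for the inner product $x^TTy$, and let $F=(I-\Pi)B$. By the Pythagorean theorem,

$$L_j(\Psi)=\|M^jF\|_F^2+\mathbb E\|M^j(\Pi u_\tau-\Psi(\tau))\|^2.\tag{6}$$

**Lemma 6.** *We have $L_j^*=\sum_{i>r}g_i$. For every minimizer $\Psi_j$, there is $E\in\mathbb R^{N\times(N-r)}$ such that $u_\tau-\Psi_j(\tau)=EE^TC^{-1}u_\tau$ almost surely and*

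$$E^TC^{-1}E=I,\qquad TE=C^{-1}E\Gamma,\qquad\Gamma=\operatorname{diag}(g_{r+1},\dots,g_N).\tag{7}$$

*In particular, $L_k(\Psi_j)=\|M^kE\|_F^2$.*

*Proof.* At a minimizer, the second term in (6) vanishes. The first term is $\|(I-P)M^jB\|_F^2$, where $P$ is the orthogonal projector onto $M^j\mathcal U$. By the Eckart–Young theorem, its minimum is $\sum_{i>r}g_i$, attained exactly when $P$ projects onto $r$ leading left singular vectors of $M^jB$. Let the columns of $Y$ be the remaining right singular vectors. Then $F=BYY^T$ and $GY=Y\Gamma$, so $E=BY$ has the stated properties. $\square$

## B PROOF OF THEOREM 1

By rescaling the tasks, assume $I\preceq C\preceq\kappa I$. Let $p=k/j$. Normality gives $(M^k)^TM^k=T^p$.

**Upper bounds.** Here $p\in[1,2]$. For a unit vector $w$ and $y=Bw$, Jensen's inequality in an eigenbasis of $T$ gives

$$y^TT^py\ge\|y\|^{2(1-p)}(y^TTy)^p\ge\kappa^{1-p}(w^TGw)^p .$$

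By the Courant–Fischer theorem, the $i$th eigenvalue of $BT^pB$ is at least $\kappa^{1-p}g_i^p$. Lemma 6, applied with $k$ iterations, yields

$$\sum_{i>r}g_i^p\le\kappa^{p-1}L_k^*.\tag{8}$$

Now take $\Pi$ and $F$ as in (6). Since $\Pi^TT(I-\Pi)=0$, we have $\Delta:=F^TTF=BTF$, and $G-\Delta=B\Pi^TT\Pi B$ is positive semidefinite of rank $r$. By Weyl's inequalities, the decreasing eigenvalues of $\Delta$ satisfy $g_{r+i}\le\delta_i\le g_1\le\kappa$, where $g_l=0$ for $l>N$. Put

$$\varepsilon_1=\sum_i(\delta_i-g_{r+i}),\qquad\varepsilon_2=\mathbb E\|M^j(\Pi u_\tau-\Psi(\tau))\|^2 .$$

By (6), $\varepsilon_1+\varepsilon_2\le\varepsilon$.

Let $w$ be a unit eigenvector of $\Delta$ with eigenvalue $\delta$, and let $x=Fw$. Then $x^TTx=\delta$. Moreover, $Tx=B^{-1}\Delta w=\delta B^{-1}w$, so $x^TT^2x\le\delta^2$. Hölder's inequality gives

$$x^TT^px\le(x^TTx)^{2-p}(x^TT^2x)^{p-1}\le\delta^p.$$

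We sum over an orthonormal eigenbasis of $\Delta$, and use the mean value theorem and (8):

$$\|M^kF\|_F^2\le\sum_i\delta_i^p\le\sum_{i>r}g_i^p+p\kappa^{p-1}\varepsilon_1\le\kappa^{p-1}(L_k^*+2\varepsilon_1).$$

Since $\|M\|\le1$, the triangle inequality gives $\sqrt{L_k(\Psi)}\le\|M^kF\|_F+\sqrt{\varepsilon_2}$. Finally, $\sqrt{2\varepsilon_1}+\sqrt{\varepsilon_2}\le\sqrt{3\varepsilon}$. This proves (2), and hence (1).

**Sharpness of the factor.** Let $N=2$, $r=1$, $C=\operatorname{diag}(1,\kappa)$, and $M=\frac12\operatorname{diag}(1,\kappa^{-1/(2j)})$. Then $G=4^{-j}I$, so reproducing the second coordinate minimizes $L_j$. This minimizer has $L_k=4^{-k}$, while $L_k^*=4^{-k}\kappa^{1-p}$.

**Sharpness of the threshold.** Let $N=2$ and $r=1$. Fix a non-diagonal $C$ with eigenvalues $1$ and $\kappa$, and let $M=\operatorname{diag}(1/2,\delta)$ with $\delta\to0^+$. Then $\delta^{2j}\le g_2\le\kappa\delta^{2j}$ and $L_k^*\le\kappa\delta^{2k}$.

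For the vector $E=(E_1,E_2)^T$, equation (7) gives $4^{-j}E_1=g_2(C^{-1}E)_1$. Hence $E_1\to0$ and $|E_2|\to((C^{-1})_{22})^{-1/2}$. Since $(C^{-1})_{12}\ne0$, the same equation gives $|E_1|\ge c\delta^{2j}$ with $c>0$. Therefore, $R(j,k)\ge4^{-k}c^2\kappa^{-1}\delta^{4j-2k}$, which is unbounded if $k>2j$. $\square$

## C PROOF OF THEOREM 2

Let $k\ge j\ge2$. We write $x\lesssim y$ if $x\le k^cy$ for a constant $c$ depending only on $M$, $C$, and $r$. We write $x\approx y$ if this holds in both directions. In relations that do not involve $k$, the factor is $j^c$.

Let $P_S=\sum_{\lambda\text{ slow}}P_\lambda$ and $P_F=I-P_S$. These are real projectors, with ranges $\mathcal S$ and $\mathcal F$. By the Jordan form, $(M/\mu)^{\pm n}P_\mu$ grows at most polynomially in $n$. Thus, uniformly in matrices $X$ and integers $|n|\le k$,

$$\|M^nX\|\approx\max_\mu|\mu|^n\|P_\mu X\|,\qquad\|XM^n\|\approx\max_\mu|\mu|^n\|XP_\mu\|.\tag{9}$$

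The $(r+1)$th singular value of $M^k$ is $\approx\rho^k$. Indeed, $M^kP_S$ has rank $r$ and $\|M^kP_F\|\lesssim\rho^k$. Conversely, $\|M^kx\|\gtrsim\rho^k\|x\|$ on the invariant subspace of the eigenvalues of modulus at least $\rho$, whose dimension exceeds $r$. Lemma 6 now gives

$$L_k^*\approx\rho^{2k},\qquad\|E\|\le\|B\|,\qquad\|M^jE\|\approx\rho^j,\qquad\|TE\|\lesssim\rho^{2j}.\tag{10}$$

By (9), (10), and $\|M^kE\|_F^2\ge L_k^*$,

$$\sqrt{R(j,k)}\approx1+\rho^{-k}\max_{\lambda\text{ slow}}|\lambda|^{k-j}\|P_\lambda M^jE\|.\tag{11}$$

Fix a slow $\lambda$, and let $D=M^{-1}P_S$. Transposing $Q=M^jD^jQ$ and multiplying by $M^j$ gives $QM^j=Q(D^j)^TT$. Also, $P_\lambda=P_\lambda QP_S=P_\lambda Q-P_\lambda QP_F$. Hence

$$P_\lambda M^j=b_jT-a_j,\qquad a_j=P_\lambda QP_FM^j,\qquad b_j=P_\lambda Q(D^j)^T.\tag{12}$$

We apply (9) to $a_j$ and to $b_j^*=M^{-j}QP_\lambda^*$. This gives $\|a_j\|\approx\max|\mu|^j$ over the fast $\mu$ coupled with $\lambda$, with $a_j=0$ if there are none. It also gives $\|b_j\|\approx\max|\mu|^{-j}$ over the slow $\mu$ coupled with $\lambda$. Consequently,

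$$m_j:=\|a_j\|+\rho^{2j}\|b_j\|\approx\rho^j\max_{\mu:\,(\lambda,\mu)\text{ coupled}}e^{-j\,d(\mu)}.\tag{13}$$

By (10) and (12), $\|P_\lambda M^jE\|\lesssim m_j$. With (11) and (13), this proves the upper bound in (4) for every $C$. The matching lower bound follows from the next lemma, applied to each slow $\lambda$.

**Lemma 7.** *For almost every $C$ and all large $j$, $\|P_\lambda M^jE\|\gtrsim m_j$.*

*Proof of Lemma 7.* Let $U$ and $V$ have orthonormal real columns spanning $\mathcal S$ and $\mathcal F$, respectively. Fix $q\in(\rho/|\lambda_r|,1)$, and put

$$H=C^{-1},\qquad Z=U^THV(V^THV)^{-1},\qquad\Theta_j=(M^jV)^T(I-Q)M^jV .$$

Since $I-Q$ is injective on $\mathcal F$, we have $\|\Theta_j\|\approx\rho^{2j}$.

First, we show that the leading term depends on $C$ only through $Z$. By (10), $P_SE=D^jM^jE=O(q^j)$. Write $E=VX+P_SE$ with a square matrix $X$. By (7), the singular values of $E$ lie between the extreme singular values of $B$. Thus, $X^{-1}$ exists and is bounded for large $j$. Let $J=EX^{-1}$. Then $P_FJ=V$ and $J=V+O(q^j)$.

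Equation (7) gives $TJ=HJ(X\Gamma X^{-1})$. Multiplying by $J^T$ shows that $X\Gamma X^{-1}=(J^THJ)^{-1}J^TTJ$. Hence

$$U^TTJ=(Z+O(q^j))\,J^TTJ .$$

Since $(I-Q)M^jJ=(I-Q)M^jV$, we have $J^TTJ=\Theta_j+(QM^jJ)^T(QM^jJ)$. Moreover,

$$\|QM^jJ\|\le\|D^j\|\,\|TJ\|\lesssim|\lambda_r|^{-j}\rho^{2j},$$

so $J^TTJ=\Theta_j+O(q^j\|\Theta_j\|)$. Put $s_j=\|b_j\|\|\Theta_j\|>0$. Using $b_j=b_jUU^T$ in (12), we obtain

$$P_\lambda M^jJ=b_jUZ\Theta_j-a_jV+O(q^js_j).\tag{14}$$

Second, we rule out cancellation. The matrices $a_j$, $b_j$, and $\Theta_j$ do not depend on $C$. Choose complex unit vectors $x_j,w_j$ with $x_j^*b_jU=\|b_j\|w_j^T$, and a real unit vector $y_j$ with $\Theta_jy_j=\|\Theta_j\|y_j$. Then

$$\|b_jUZ\Theta_j-a_jV\|\ge s_j\,|w_j^TZy_j-c_j|,\qquad c_j=x_j^*a_jVy_j/s_j .$$

The real or the imaginary part of $w_j$ has norm at least $1/\sqrt2$. Therefore, the real matrices $Z$ with $|w_j^TZy_j-c_j|<j^{-2}$ lie in a slab of width $O(j^{-2})$. By the Borel–Cantelli lemma on each ball, almost every $Z$ lies in only finitely many of these slabs. For such $Z$ and large $j$, (14) gives

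$$\|P_\lambda M^jJ\|\ge s_j/(2j^2),\qquad\|a_jV\|\le\|P_\lambda M^jJ\|+O(s_j).$$

Since $a_j=a_jVV^TP_F$ and $X^{-1}$ is bounded, these imply $m_j\lesssim\|P_\lambda M^jE\|$.

Finally, $U^THU$, $U^THV$, and $V^THV$ are linear coordinates on the symmetric matrices $H$. For fixed $V^THV$, the map $U^THV\mapsto Z$ is a linear bijection. By Fubini's theorem, the exceptional $H$ form a null set. Inversion is a diffeomorphism of the positive definite cone, so the exceptional $C$ also form a null set. $\square$

This proves (4), and (5) follows from Definition 1.

For the last assertion, let $\hat C$ be the empirical second moment matrix. The map $X\mapsto XX^T/n$ is a submersion on the $N\times n$ matrices of rank $N$. Hence $\hat C$ is almost surely positive definite and outside the exceptional set. For linear meta-solvers, the losses under $C$ and $\hat C$ are within constant factors of each other, independently of $j$ and $k$, and so are their minima. Thus, (4) is unchanged. $\square$

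## D PROOF OF THEOREM 3

Let $\Sigma=\mathbb E[f_\tau f_\tau^T]$. Take any $\kappa>\kappa_f$, and rescale so that $I\preceq\Sigma\preceq\kappa I$. The proof of Lemma 6 uses only the invertibility of $M^j$. We apply it with $u_\tau$, $\Psi$, and $M^j$ replaced by $f_\tau$, $A\Psi$, and $M^jA^{-1}$.

The training and test weights become $T=A^{-2}M^{2j}$ and $T'=A^{-2}M^{2k}$. List their eigenvalues $t_i$ and $t_i'$ in order of increasing eigenvalue of $A$. The eigenvalues of $M$ are positive and $k\le2j$, so the sequences $t_i$, $t_i'$, and $t_i^2/t_i'$ are nonincreasing. It follows that

$$t_i'\le t_l'\max\{1,(t_i/t_l)^2\}\qquad\text{for all }i,l.\tag{15}$$

Eigenvalue monotonicity also gives $t_l\le g_l\le\kappa t_l$ and $L_k^*\ge\sum_{l>r}t_l'$.

Let $a=1/\kappa$ and

$$h(s)=\frac{1-2as+s^2}{1-a^2}=1+\frac{(s-a)^2}{1-a^2}=s^2+\frac{(1-as)^2}{1-a^2}.$$

By (15), $T'\preceq t_l'h(T/t_l)$. By (7), the column of $E$ belonging to $g_l$ is $x=\Sigma^{1/2}w$ with $\|w\|=1$ and $Tx=g_l\Sigma^{-1/2}w$. With $\gamma=g_l/t_l\in[1,\kappa]$, we obtain

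$$x^TT'x\le t_l'\,\frac{w^T(\Sigma-2a\gamma I+\gamma^2\Sigma^{-1})w}{1-a^2}.$$

The function $(\sigma-2a\gamma+\gamma^2/\sigma)/(1-a^2)$ is convex in each variable on $[1,\kappa]^2$. Its values at the corners are $2\kappa/(\kappa+1)$, $\kappa^2$, $\kappa$, and $2\kappa^2/(\kappa+1)$, all at most $\kappa^2$. Thus, $x^TT'x\le\kappa^2t_l'$. Summing over $l>r$ and letting $\kappa\downarrow\kappa_f$ proves the theorem. $\square$

## E PROOF OF THEOREM 4

**(a)** One sweep maps the red and black errors $(x,y)$ to

$$x'=(1-\omega)x+\omega A_{12}y,\qquad y'=(1-\omega)y+\omega A_{12}^Tx'.$$

In the orthonormal basis given by the singular vectors of $A_{12}$, the matrix $M$ is block diagonal. Each block is either $2\times2$ with determinant $(\omega-1)^2$, or the scalar $1-\omega$. Hence at least $\lceil N/2\rceil\ge r+1$ eigenvalues have modulus at least $\omega-1$, so $\rho\ge\omega-1$.

The projectors $P_\mu$ and $Q$ are block diagonal in the same basis. Therefore, coupled eigenvalues $\lambda,\mu$ belong to a common block. Either $\mu=\lambda$, or $|\lambda\mu|=(\omega-1)^2\le\rho^2$. In both cases $d(\mu)\ge d(\lambda)$, and (5) gives reach 2.

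**(b)** Let $\theta_i=i\pi/(N+1)$. By the eigenvalue relation of Young (1954), the eigenvalues for either ordering are, with multiplicity, the roots of

$$(\lambda+\omega-1)^2=\lambda\omega^2\cos^2\theta_i,\qquad i=1,\dots,N/2 .$$

The two roots are real exactly when $\omega\le2/(1+\sin\theta_i)$. In that case they lie in $(0,1)$, and the larger one is at least $\omega-1$ and strictly decreasing in $i$. Otherwise, both have modulus $\omega-1$. Thus, $\lambda_1>\dots>\lambda_{r+1}=\rho$ are the larger roots for $i\le r+1$, and (3) holds. Part (a) applies to the red-black ordering.

For the natural ordering, the eigenvector equation is

$$(\lambda+\omega-1)x_m=\tfrac\omega2(\lambda x_{m-1}+x_{m+1}),\qquad x_0=x_{N+1}=0.$$

For $i\le r+1$, it is solved by $(v_i)_m=\lambda_i^{m/2}\sin m\theta_i$. Put $q=\sqrt{\lambda_1\lambda_{r+1}}\in(0,1)$. Summing geometric series gives

$$
\begin{aligned}
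v_1^Tv_{r+1}&=\frac12\sum_{m=0}^Nq^m(\cos m\theta_r-\cos m\theta_{r+2})\\
&=\frac{(1-(-1)^rq^{N+1})(1-q^2)}{4}\left(\frac1{1-2q\cos\theta_r+q^2}-\frac1{1-2q\cos\theta_{r+2}+q^2}\right)>0 .
\end{aligned}
$$

Hence $Qv_{r+1}\ne0$, so $P_\lambda Qv_{r+1}\ne0$ for some slow $\lambda$. The pair $(\lambda,\rho)$ is coupled and $d(\rho)=0$. By (5), the reach is 1. $\square$

## F PROOF OF THEOREM 5

We use the summable perturbation technique for difference equations (Benzaid & Lutz (1987)). Let $\beta=\|M\|$. The projectors $P_S$ and $P_F$ of Appendix C are now orthogonal. The letter $K$ denotes constants independent of $z$, $n$, and $j$.

By compactness and local contraction, $\|e_n(z)\|\le Kq^n$ on $\mathcal Z$ for some $q<1$. Let $J_n=De_n(z)$. Since $\phi$ is $C^2$,

$$e_{n+1}=(M+\Delta_n)e_n,\qquad J_{n+1}=(M+\Delta_n')J_n,\qquad\|\Delta_n\|,\|\Delta_n'\|\le K\|e_n\|.\tag{16}$$

The perturbations are summable. Hence $\|J_n\|\le K\beta^n$, and $\|e_n\|\le K\beta^{n-j}\|e_j\|$ for $n\ge j$.

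**Lemma 8.** *For $z\in\mathcal Z$ and $0\le n\le m$, we have $\rho^{-n}\|e_n\|\le K(1+\rho^{-m}\|e_m\|)$, with $K$ independent of $m$.*

*Proof of Lemma 8.* Choose $n_0$ such that $\sum_{l\ge n_0}\|\Delta_l\|\le\rho/2$ on $\mathcal Z$. The claim is clear for $n\le n_0$. The vectors $y_l=\rho^{-l}e_l$ satisfy

$$\|P_Fy_{l+1}\|\le\|P_Fy_l\|+\|\Delta_l\|\|y_l\|/\rho,\qquad\|P_Sy_l\|\le\|P_Sy_{l+1}\|+\|\Delta_l\|\|y_l\|/\rho .$$

Sum the first inequality over $n_0\le l<n$ and the second over $n\le l<m$. This gives

$$\|y_n\|\le\|y_{n_0}\|+\|y_m\|+\tfrac12\max_{n_0\le l\le m}\|y_l\|.$$

Taking the maximum over $n$ proves the lemma. $\square$

Comparison with a deflating code gives $\|e_j(z_j)\|\le K\rho^j$. By Lemma 8, $\|e_n(z_j)\|\le K\rho^n$ for $n\le j$. Thus, every limit point of minimizers as $j\to\infty$ is deflating, and $z_j$ is interior to $\mathcal Z$ for large $j$.

Define $F_n(z)=M^{-n}P_SJ_n:\mathbb R^r\to\mathcal S$. At $z_j$, we have $\|\Delta'_nJ_n\|\le K\rho^n\beta^n$ for $n\le j$. Hence (16) gives

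$$\|P_FJ_n\|\le K\rho^n,\qquad\|F_{n+1}-F_n\|\le K\beta^n\qquad(n\le j).\tag{17}$$

At a limit point of minimizers, these bounds hold for all $n$.

We claim that $F_j(z_j)$ has a uniformly bounded inverse for large $j$. Otherwise, its smallest singular value tends to zero along a subsequence with $z_j\to z$. By (17) and the continuity of each $F_n$, we have $F_j(z_j)\to F_\infty:=\lim_nF_n(z)$. Thus, $F_\infty v=0$ for some $v\ne0$. At $z$, it follows that

$$P_SJ_nv=-\sum_{l\ge n}M^{n-l-1}P_S\Delta_l'J_lv=O(\rho^n).$$

Together with (17), this contradicts the nondegeneracy of $z$ and proves the claim.

At the interior minimizer $z_j$, the optimality condition is

$$0=J_j^Te_j=F_j^T(M^j)^TP_Se_j+(P_FJ_j)^Te_j .$$

The last term has norm at most $K\rho^{2j}$. The claim and normality therefore give $\|M^jP_Se_j\|=\|(M^j)^TP_Se_j\|\le K\rho^{2j}$. Also, $\|M^jP_Fe_j\|\le\rho^j\|e_j\|\le K\rho^{2j}$. Finally, (16) gives

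$$\|e_{2j}-M^je_j\|\le K\sum_{n\ge j}\|e_n\|^2\le K\|e_j\|^2\le K\rho^{2j}.$$

Hence $\|e_{2j}(z_j)\|\le K\rho^{2j}$, and Lemma 8 with $m=2j$ proves the theorem. $\square$
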